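\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{On analyticity with respect to the replica number in generically
perturbed disordered systems: replica symmetry breaking forces zeros of
the moment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In random energy models, replica symmetry breaking is accompanied by a
singularity of $\phi(n)=\lim N^{-1}\log\langle Z^n\rangle$ as a function of
the replica number $n$. We prove that the same holds for a disordered system of
any geometry and any law of disorder, provided that $\langle Z^{\pm2}\rangle$
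grows at most exponentially and that the system carries a generic Gaussian
perturbation, which may be arbitrarily weak. At finite size, and on average
over the strength of the perturbation, we bound the variance of the overlap in
terms of the number of complex zeros of $\langle Z^n\rangle$ per spin near the
segment $[0,1]$. In the thermodynamic limit, for almost every strength, an
overlap that does not concentrate forces a singularity of $\phi$ in $[0,1]$,
approached by order $N$ zeros. For even mixed $p$-spin models, including the
Sherrington--Kirkpatrick model, failure of the replica symmetric formula forces
such a singularity without any perturbation. In their broken phase at zero
field, the leftmost real point approached by order $N$ zeros is the mass of the
Parisi measure at the origin.
\end{abstract}

\section{Introduction}

The replica method computes the free energy of a disordered system from the
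moments of its partition function $Z$ \cite{MPV}. Writing $\av{\cdots}$ for
the average over the disorder and $N$ for the system size, one sets
\begin{equation}
\phi_N(n)=\frac1N\log\av{Z^n},\qquad \phi(n)=\lim_{N\to\infty}\phi_N(n).
\end{equation}
The limit is evaluated for natural numbers $n$, and the resulting formula is
followed down to $n=0$. In a spin glass phase the replica symmetric (RS)
formula found in this way is wrong. The overlap of two replicas then fails to
concentrate, which is called replica symmetry breaking (RSB).

Two explanations of this failure have been proposed. The first is that the
integer moments need not determine the other moments. Van Hemmen and Palmer
\cite{vHP} suggested this for the Sherrington--Kirkpatrick (SK) model
\cite{SK}. The second is that $\phi$ may have a singularity on the way to
$n=0$, although every $\phi_N$ is analytic on the real axis.

Ogure and Kabashima \cite{OK0,OK1} showed that the second explanation applies
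to random energy models \cite{Derrida,GD}, whose RSB has one step. In
\cite{OK2} they traced the singularity to complex zeros of $\av{Z^n}$
approaching the real axis, as in the theory of Yang and Lee \cite{YL}. They
asked whether full RSB can be characterized by zeros as well. Computations on
trees suggested that it might not be \cite{OKN}. The zeros were nevertheless
proposed as a probe of RSB in finite dimensions \cite{OKNO}.

Much is now known about $\phi$ on the real axis for fully connected models.
Kondor \cite{Kondor} and Parisi and Rizzo \cite{PR} predicted its behavior in
the SK model. Talagrand \cite{Tal} proved variational formulas for $n\ge0$,
extended for $0<n<1$ in \cite{CGKLM}, and several of the predictions have
recently been derived from them \cite{Pei}. All these results start from a
solution of the model. As far as we know, no theorem has connected RSB with the
singularities of $\phi$, or with the zeros of $\av{Z^n}$, in systems that
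cannot be solved.

The purpose of this paper is to establish that connection. We consider any
system for which $\av{Z^{\pm2}}$ grows at most exponentially in $N$, and any
overlap $R$ given by a scalar product of unit vectors. We add to the
Hamiltonian independent Gaussian fields with covariances $Nt_1R$ and $Nt_2R^2$.
The main result (theorem \ref{th:finite}) is the inequality
\begin{equation}
\overline{\operatorname{Var}R}\le\frac C\delta
\left(\frac{1+\overline{\nu_N}}{N}\right)^{\kappa}.
\label{eq:intro}
\end{equation}
Here the variance is the ordinary quenched one, $\nu_N$ counts the zeros of
$\av{Z^n}$ in any fixed complex neighborhood of $[0,1]$, and the bar is the
average over $(t_1,t_2)\in[\delta,2\delta]^2$ with $0<\delta\le1$. The
constants $C,\kappa>0$ depend only on the neighborhood and the growth rate.
Thus RSB of any type in the perturbed system, which may be a lattice or a
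diluted model, requires order $N$ zeros near $[0,1]$. For almost every strength
of the perturbation it also requires a singularity of $\phi$ (theorem
\ref{th:limit}).

For even mixed $p$-spin models we remove the perturbation (theorem
\ref{th:pspin}). At zero field we also prove a converse, locate the leftmost
point approached by order $N$ zeros, and estimate their number (theorem
\ref{th:zero}). In particular, the zeros do detect the full RSB of the SK
model, which answers the question of \cite{OK2} for that model.

The proof of eq.~(\ref{eq:intro}) has two parts. We show that the overlap of
every perturbed system concentrates for all real $n>1$. We then show that a
scarcity of zeros carries this concentration down to $n=0$.

The paper is organized as follows. Section 2 defines the class of systems.
Section 3 derives the main inequality. Section 4 treats the thermodynamic limit
and the mixed $p$-spin models, and section 5 is a summary. The appendix
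contains a proof of the known RS formula for $n>1$.

\section{Model definition}

For each $N$, let $\Sigma$ be a measurable space of configurations and let $w$
be a random, finite, non-zero measure on it. In a spin system, $w(\sigma)$ is
the Boltzmann weight. Our only assumption on $Z_0=w(\Sigma)$ is that
\begin{equation}
\av{Z_0^{2}}\le e^{KN},\qquad \av{Z_0^{-2}}\le e^{KN}
\label{eq:A}
\end{equation}
for a constant $K$. This holds at every positive temperature and in every
uniform field for random energy models and mixed $p$-spin models. It also holds
for Ising models with $O(N)$ couplings that are i.i.d.\ Gaussian or uniformly
bounded, such as the Edwards--Anderson model and models on regular random
graphs.

The overlap is $R(\sigma,\tau)=v(\sigma)\cdot v(\tau)$, where $v$ is a
non-random measurable map from $\Sigma$ to the unit sphere of a Euclidean space
of finite dimension. The site overlap, the link overlap and the indicator of
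$\sigma=\tau$ on a finite set all have this form. Fix $P\ge2$, and let
$g_1,\dots,g_P$ be standard Gaussian tensors, independent of each other and of
$w$. For $t\in(0,\infty)^P$ define
\begin{equation}
Z=Z(t)=\int\exp\Big(\sum_{p=1}^P\sqrt{Nt_p}\;g_p\cdot v(\sigma)^{\otimes p}\Big)
\,w(d\sigma).
\end{equation}
The $p$th term has covariance $Nt_pR^p$. For the site overlap and $P=2$, the
perturbation is a random field together with an SK coupling.

The moment $\av{Z^n}$ is holomorphic for $|\re n|<2$, and
$|\av{Z^n}|\le\av{Z^{\re n}}$. For real $n$ put
\begin{equation}
\phi_N(n,t)=\frac1N\log\av{Z^n},\qquad u_N(n,t)=\frac{\phi_N(n,t)}n,\qquad
u_N(0,t)=\frac1N\av{\log Z}.
\end{equation}
The function $\phi_N$ is convex in $n$ and vanishes at $0$, so $u_N$ is
non-decreasing in $n$. Jensen's inequality and eq.~(\ref{eq:A}) give
$\phi_N(\pm2,t)\le K+2\sum_pt_p$. By convexity, the same number bounds
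$|\phi_N|$ and $|u_N|$ on $[-2,2]$. For $n\ge0$, H\"older's inequality shows
that $u_N$ is convex in $(\sqrt{t_1},\dots,\sqrt{t_P})$.

Let $[\cdots]$ be the Gibbs average over independent replicas
$\sigma^1,\sigma^2,\dots$, and let $R_{ab}=R(\sigma^a,\sigma^b)$. The average
at replica number $n$, and the moments and variance of the overlap, are
\begin{equation}
\mE_nf=\frac{\av{Z^n[f]}}{\av{Z^n}},\qquad m_p=\mE_nR_{12}^p,\qquad
V_N(n,t)=m_2-m_1^2.
\end{equation}
We have $0\le m_p\le1$, because $[R_{12}^p]=|[v^{\otimes p}]|^2$. By RSB we
mean that $V_N(0,t)$ does not tend to zero.

For a bounded function $f$ of $k$ replicas, Gaussian integration by parts gives
\begin{align}
\partial_{t_p}\av{Z^n[f]}&=\frac N2\av{Z^n[fS_k]},\label{eq:ibp}\\
S_k&=n+2\sum_{a<b\le k}R_{ab}^p+2(n-k)\sum_{a\le k}R_{a,k+1}^p
+(n-k)(n-k-1)R_{k+1,k+2}^p.\nonumber
\end{align}
This is valid for every real $n$ with $\av{Z_0^n}<\infty$. The case $k=0$, and
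its limit as $n\to0$, yield
\begin{equation}
\partial_{t_p}u_N=\tfrac12\big(1-(1-n)m_p\big),
\label{eq:du}
\end{equation}
which lies in $[0,1]$ when $0\le n\le2$.

We close this section by explaining the role of the perturbation. Some
perturbation is unavoidable in this generality: replacing $w$ by $w/Z_0$ leaves
the Gibbs measure unchanged and makes every unperturbed moment equal to one.
The one chosen here is the usual perturbation of spin glass theory
\cite{GG,AC98,FMPP}. By eq.~(\ref{eq:du}), it has no effect on $\phi$ if
$t\to0$ as $N\to\infty$.

\section{Overlap fluctuations and the zeros of $\langle Z^n\rangle$}

Our starting point is that replica symmetry cannot be broken above $n=1$.

\begin{lemma}\label{lem:rs}
Let $n>1$ and $\av{Z_0^n}<\infty$, and put $\alpha=\min(n-1,2)$. Then
\begin{equation}
\partial_{t_1}m_1\ge\frac{N\alpha}2\,V_N(n,t),\qquad
\int_0^\infty V_N(n,t)\,dt_1\le\frac2{N\alpha}.
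\end{equation}
\end{lemma}

\begin{proof}
Eq.~(\ref{eq:ibp}) with $k=0$ and $k=2$ gives
\begin{equation}
\frac2N\partial_{t_1}m_1=\mE_n\big(2R_{12}^2+4(n-2)R_{12}R_{13}
+(n-2)(n-3)R_{12}R_{34}\big)-n(n-1)m_1^2.
\label{eq:second}
\end{equation}
For fixed disorder, write $\hat v=v-[v]$ and
$R_{12}=c_0+c_1(\sigma^1)+c_1(\sigma^2)+c_2$, where
\[
c_0=|[v]|^2,\qquad c_1(\sigma)=[v]\cdot\hat v(\sigma),\qquad
c_2=\hat v(\sigma^1)\cdot\hat v(\sigma^2).
\]
The four terms are orthogonal for the Gibbs average. Hence
\[
[R_{12}^2]=c_0^2+2[c_1^2]+[c_2^2],\qquad
[R_{12}R_{13}]=c_0^2+[c_1^2],\qquad [R_{12}R_{34}]=c_0^2 .
\]
Since $m_1=\mE_nc_0$, substitution gives
\begin{align*}
\frac2N\partial_{t_1}m_1&=2\,\mE_nc_2^2+4(n-1)\,\mE_nc_1^2
+n(n-1)\,\mE_n(c_0-m_1)^2,\\
V_N&=\mE_nc_2^2+2\,\mE_nc_1^2+\mE_n(c_0-m_1)^2 .
\end{align*}
Comparing coefficients proves the first inequality. The second follows by
integration, since $0\le m_1\le1$.
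\end{proof}

Two facts from complex analysis will move this information to smaller $n$. The
first removes the zeros from a moment. Zeros are always counted with
multiplicity, and $B(a,r)$ is the open disc with center $a$ and radius $r$.

\begin{lemma}\label{lem:zeros}
Let $\Omega$ be a disc or rectangle of diameter $d$, symmetric about the real
axis. Let $a\in\Omega\cap\mR$, and let $\Omega'$ be relatively compact in
$\Omega$. Suppose that $M$ is holomorphic near $\overline\Omega$, is positive
on $\Omega\cap\mR$, and has $\nu$ zeros in $\Omega$. Suppose also that
$|M|\le e^{NL}$ on $\Omega$ and $M(a)\ge e^{-NL}$. Then there is a holomorphic
function $A$ on $\Omega$, real and at least $N^{-1}\log M$ on $\Omega\cap\mR$,
such that
\begin{equation}
\sup_{\Omega'}|A|\le CL,\qquad
\int_{\Omega\cap\mR}\Big|A-\frac1N\log M\Big|\,dx\le\frac{2d\,\nu}N .
\end{equation}
The constant $C$ depends only on $(\Omega,\Omega',a)$, and is unchanged by
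translations and dilations.
\end{lemma}

\begin{proof}
Let $z_j$ be the zeros and $G$ the Green function of $\Omega$. The function
\[
\mathcal H=\frac1N\Big(\log|M|+\sum_jG(\cdot,z_j)\Big)
\]
is harmonic; it is the Poisson integral of $N^{-1}\log|M|$. We have
$\mathcal H\le L$ by the maximum principle, and $\mathcal H(a)\ge-L$. Harnack's
inequality bounds $|\mathcal H|$ by $CL$ on compact subsets. As $\mathcal H$ is
symmetric about the real axis, it is the real part of a holomorphic $A$ which
is real there, and interior gradient estimates give $|A|\le CL$ on $\Omega'$.
Finally $0\le G(x,z)\le\log(d/|x-\re z|)$ for real $x$, and the right side has
integral at most $2d$.
\end{proof}

The second fact extends smallness a short distance beyond the end of a segment.

\begin{lemma}\label{lem:ext}
There is an absolute constant $\lambda\in(0,1/2)$ with the following property.
Let $g$ be holomorphic on $B(a,r)$ with $|g|\le\Lambda$, where $a\in\mR$, and
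let $S$ be one of the radii $[a,a+r)$ and $(a-r,a]$.
\begin{enumerate}
\item[(i)] If $|g|\le\eta$ on $S$, then $|g|\le\eta^{9/10}\Lambda^{1/10}$ on
$B(a,2\lambda r)$.
\item[(ii)] If $\int_S|g|\,dx\le r\eta$, then
$|g|\le\lambda^{-1}\eta^{9/10}\Lambda^{1/10}$ on $B(a,\lambda r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\eta\le\Lambda$. The slit disc $B(a,r)\setminus S$ is simply
connected, so $a$ is a regular boundary point, and the harmonic measure of $S$
tends to one there. Choose $\lambda$ so that it is at least $9/10$ on
$B(a,2\lambda r)\setminus S$. Then (i) is the two-constants theorem
\cite[section 4.3]{Ransford}. For (ii), apply (i) to the primitive of $g$
vanishing at $a$, and use Cauchy's estimate.
\end{proof}

We now derive the main inequality. Take $P=2$, $0<\rho\le1/2$ and
$0<\delta\le1$. Let $\nu_N(t)$ be the number of zeros of $\av{Z(t)^n}$ in
\[
\Omega_\rho=\{n:\ -\rho<\re n<1+\rho,\ |\im n|<\rho\}.
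\]
A bar denotes the uniform average over $t\in[\delta,2\delta]^2$. Put
\[
\epsilon_t=\frac{1+\nu_N(t)}N,\qquad \epsilon=\overline{\epsilon_t},\qquad
W(n)=(1-n)^2\,\overline{V_N(n,t)},\qquad r=\frac\rho2 .
\]
In the three steps below, constants depend only on $\rho$ and $K$.

\medskip\noindent\emph{Step 1: a holomorphic approximation of $u_N$.}
Apply lemma \ref{lem:zeros} with $\Omega=\Omega_\rho$,
$\Omega'=\Omega_{3\rho/4}$, $a=0$ and $L=K+8$. Call the resulting function
$A_t$; the Poisson formula shows that it is measurable in $t$. Set
$U_t(n)=(A_t(n)-A_t(0))/n$. The functions $A_t$, $U_t$ and their first
derivatives are bounded by $C$ on $\overline{\Omega_r}$.

On $J=[-r,1+r]$ the difference $\phi_N-A_t$ is bounded by $C$, is
$C$-Lipschitz, and has $L^1$ norm at most $C\epsilon_t$. Its supremum is
therefore at most $C\epsilon_t^{1/2}$. Since $\phi_N(0,t)=0$, we get
$|u_N(x,t)-U_t(x)|\le C\epsilon_t^{1/2}/|x|$ for $x\in J\setminus\{0\}$. We
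claim that
\begin{equation}
|u_N(x,t)-U_t(x)|\le C\epsilon_t^{1/4}\qquad(x\in J).
\label{eq:U}
\end{equation}
This is trivial if $\epsilon_t^{1/4}>r$. Otherwise it has just been shown for
$|x|\ge\epsilon_t^{1/4}$. For the remaining $x$, the monotone function $u_N$
lies between its values at $\pm\epsilon_t^{1/4}$, and $U_t$ is Lipschitz. This
proves the claim.

\medskip\noindent\emph{Step 2: a holomorphic approximation of $W$.}
Define the polynomial
\[
\cW(n;y_1,y_2)=(1-n)(1-2y_2)-(1-2y_1)^2 .
\]
By eq.~(\ref{eq:du}),
\begin{equation}
\cW(n;\partial_{t_1}u_N,\partial_{t_2}u_N)=(1-n)^2V_N(n,t).
\label{eq:HJ}
\end{equation}
We have no bound on the $t$-derivatives of $U_t$, so we use difference
quotients. Let $\epsilon^{1/20}\le\eta\le\delta/2$ and $\ell=\eta\delta$, and
let $D_p$ be the forward difference quotient in $t_p$ with step $\ell$. Put
\[
g_\eta(n)=\frac1{\delta^2}\int_{[\delta,2\delta-\ell]^2}
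\cW\big(n;D_1U_t(n),D_2U_t(n)\big)\,dt .
\]
This function is holomorphic on $\Omega_r$ and bounded there by $C\ell^{-2}$.

Fix $x\in[0,1+r]$. By eq.~(\ref{eq:U}) and Jensen's inequality, replacing $U_t$
by $u_N$ in $g_\eta(x)$ costs at most $C\ell^{-2}\epsilon^{1/4}$. Next consider
$b=\partial_{t_p}u_N(x,t)\in[0,1]$ as a function of $t_p$. Convexity in
$\sqrt{t_p}$ says that $\sqrt{t_p}\,b$ is non-decreasing. Hence
$b'\ge-1/(2\delta)$ on $[\delta,2\delta]$, and the total variation of $b$ on
that interval is at most $2$. It follows that
\[
\int_\delta^{2\delta-\ell}|D_pu_N-\partial_{t_p}u_N|\,dt_p\le2\ell .
\]
Replacing $D_pu_N$ by $\partial_{t_p}u_N$ therefore costs at most $C\eta$, and
so does enlarging the domain of integration to $[\delta,2\delta]^2$. By
eq.~(\ref{eq:HJ}), what remains is $W(x)$. Since $\ell\ge\eta^2$ and
$\epsilon^{1/4}\le\eta^5$, we have shown that
\begin{equation}
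|g_\eta|\le C\eta^{-4}\ \text{ on }\Omega_r,\qquad
|g_\eta-W|\le C\eta\ \text{ on }[0,1+r].
\label{eq:g}
\end{equation}

\medskip\noindent\emph{Step 3: descent from $n=1$ to $n=0$.}
Suppose that $W\le\eta$ on $[a,1+r]$ for some $a\in[0,1]$, with $\eta$ as in
step 2. Eq.~(\ref{eq:g}) and lemma \ref{lem:ext}(i) give
\[
|g_\eta|\le C\eta^{9/10}\eta^{-4/10}=C\eta^{1/2}\quad\text{on }B(a,2\lambda r).
\]
Using eq.~(\ref{eq:g}) again, we find a constant $c\in(0,1/2]$ such that,
whenever $\epsilon^{1/20}\le\eta\le c\delta$,
\begin{equation}
W\le\eta\ \text{ on }[a,1+r]\quad\Longrightarrow\quad
W\le\eta^{1/3}\ \text{ on }[\max(a-\lambda r,0),1+r].
\label{eq:step}
\end{equation}

Put $k=\lceil1/(\lambda r)\rceil$, $\kappa=3^{-k}/20$ and
$\eta_j=\epsilon^{3^{-j}/20}$. Suppose first that $\epsilon^\kappa\le c\delta$.
Then $\eta_0\le\dots\le\eta_k=\epsilon^\kappa$ all lie in the permitted range.
On $[1,1+r]$, lemma \ref{lem:rs} gives
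\[
W\le\frac{2r}{N\delta}\le\frac\epsilon\delta\le\epsilon^{1-\kappa}\le\eta_0 .
\]
Applying eq.~(\ref{eq:step}) $k$ times yields $W\le\epsilon^\kappa$ on $[0,1]$.
If instead $\epsilon^\kappa>c\delta$, then $W\le1\le\epsilon^\kappa/(c\delta)$
on $[0,1]$. We have proved our main result.

\begin{theorem}\label{th:finite}
For every $0<\rho\le1/2$ there are $\kappa=\kappa(\rho)>0$ and $C=C(\rho,K)$
such that the following holds. For every system of section 2 that satisfies
eq.~(\ref{eq:A}), with $P=2$, and for all $N\ge1$, $0<\delta\le1$ and
$0\le n\le1$,
\begin{equation}
(1-n)^2\,\overline{V_N(n,t)}\le\frac C\delta
\left(\frac{1+\overline{\nu_N(t)}}N\right)^{\kappa}.
\label{eq:main}
\end{equation}
Here $\nu_N(t)$ is the number of zeros of the moment in $\Omega_\rho$, and the
bar is the average over $t\in[\delta,2\delta]^2$.
\end{theorem}

Three comments are in order. The first concerns the number of zeros. If
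$\overline{V_N(0,t)}\ge v_0>0$, then
$1+\overline{\nu_N}\ge(v_0\delta/C)^{1/\kappa}N$, however thin the rectangle
is. The order $N$ is the largest possible, since Jensen's formula gives
$\nu_N\le CN$. One may also take $\delta\to0$ with $\delta=N^{-o(1)}$. The
perturbation is then invisible in $\phi$, and RSB still requires $N^{1-o(1)}$
zeros. In the other direction, a bounded number of zeros at
$\delta=N^{-\kappa/2}$ gives $\overline{V_N(0,t)}=O(N^{-\kappa/2})$. These
statements apply to the perturbed Edwards--Anderson model in every dimension,
and so give a precise form to the proposal of \cite{OKNO}.

The second concerns earlier work. Replica symmetry was proved for integer $n$
in the SK model in \cite{vHP}, and for real $n>1$ in even mixed $p$-spin models
in \cite{Tal}. At $n=0$ the right side of eq.~(\ref{eq:second}) is the
combination studied by Aizenman and Contucci \cite{AC98}. At $n=1$ its
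positivity is the monotonicity of the overlap used in Bayesian inference
\cite{BM}. Reading overlap moments from the response to a perturbation goes
back to \cite{GG,FMPP}, and at $n=0$ eq.~(\ref{eq:HJ}) is Guerra's
Hamilton--Jacobi identity \cite{Guerra}. Lemmas \ref{lem:zeros} and
\ref{lem:ext} are classical potential theory. The new step is the descent in
$n$, in which the difference quotient is chosen afresh at each stage. This is
why nothing has to be assumed about complex values of $t$.

The third is that the converse is false in this generality. Multiplying $w$ by
an independent factor $e^{\pm N}$, with equal probabilities, leaves the Gibbs
measure unchanged and multiplies the moment by $\cosh(Nn)$. Zeros unrelated to
RSB, such as those found in \cite{OKN,OKNO}, are thus compatible with the
theorem.

\section{Applications}

We now pass to the thermodynamic limit, first in general and then for mixed
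$p$-spin models. Call $a\in\mR$ a \emph{pinch point} if, for every $r>0$, the
number of zeros of $\av{Z^n}$ in $B(a,r)$ is at least $c(r)N$ for all large
$N$, with $c(r)>0$.

Every point at which $\phi$ is not real analytic is a pinch point. This is the
argument of Yang and Lee. If a disc $B(a,r)$ contained $o(N)$ zeros along a
subsequence, lemma \ref{lem:zeros} and Montel's theorem would give a
holomorphic function on $B(a,r/2)$ equal to $\phi$ on the real diameter.

\subsection{Breaking of analyticity in the thermodynamic limit}

Zeros may approach the real axis without producing a singularity there, so a
singularity of $\phi$ needs a separate proof. Fix $P\ge2$. We work along any
sequence of sizes for which $u_N(n,t)$ converges for all $|n|<2$ and all $t$.
By the bounds of section 2 and the Arzel\`a--Ascoli theorem, applied to
$\phi_N$ and to $u_N(0,\cdot)$, every sequence has such a subsequence. Write
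$u$ for the limit and $\phi=nu$.

\begin{theorem}\label{th:limit}
Assume eq.~(\ref{eq:A}). Along such a sequence, the following statements hold
for Lebesgue almost every $t\in(0,\infty)^P$.
\begin{enumerate}
\item[(i)] If $\phi(\cdot,t)$ is real analytic on an open interval
$I\subset(0,2)$, then $m_1,\dots,m_P$ converge for $n\in I\setminus\{1\}$, and
their limits extend to real analytic functions on $I$.
\item[(ii)] If in addition $I$ meets $(1,2)$, then $V_N(n,t)\to0$ for every
$n\in I\setminus\{1\}$.
\item[(iii)] If $V_N(0,t)\not\to0$, then $\phi(\cdot,t)$ is non-analytic at
some point of $(0,1]$ or non-differentiable at $0$. In particular, $[0,1]$
contains a pinch point.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We use the coordinates $s_p=\sqrt{t_p}$, in which $u(n,\cdot)$ is convex
for $n\ge0$. Fix $p$, an integer $L$, and rationals $a,r$ with
$[a-r,a+r]\subset(0,2)$. Let $E$ be the set of parameters for which $u$ extends
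from $(a-r,a+r)$ to a holomorphic function on $B(a,r)$ bounded by $L$. By
Montel's theorem, $E$ is closed in $(0,\infty)^P$.

Restrict to a line parallel to the $p$th axis, with coordinate $s$, and let
$\partial^+$ be the right derivative in $s$. The function
\[
\Gamma(s)=\int_{a-r}^{a+r}\partial^+u(n,s)\,dn
\]
is finite and non-decreasing. Almost every $s\in E$ on the line is therefore a
density point of $E$ at which $\Gamma$ is differentiable. Fix such an $s$. For
large $k$ choose $s_k^\pm\in E$ with $2^{-k}\le\pm(s_k^\pm-s)\le2^{1-k}$, and
put
\[
F_k^\pm(n)=\frac{u(n,s_k^\pm)-u(n,s)}{s_k^\pm-s}.
\]
These functions are holomorphic on $B(a,r)$ and bounded by $2^{k+1}L$. For real
$n$, convexity places the four numbers $F_k^\pm(n)$, $F_{k+1}^\pm(n)$ between
$\partial^+u(n,s-2^{1-k})$ and $\partial^+u(n,s+2^{1-k})$. The difference of
any two of these four functions thus has $L^1$ norm on $(a-r,a+r)$ at most
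\[
\Gamma(s+2^{1-k})-\Gamma(s-2^{1-k})=O(2^{-k}).
\]
By lemma \ref{lem:ext}(ii), the difference is $O(2^{-4k/5})$ uniformly on
$B(a,\lambda r)$. Hence $F_k^+$ and $F_k^-$ converge on that disc to one
holomorphic function. For real $n$ their limits are the one-sided derivatives
of $u$ in $s$. Thus $\partial_su(n,s)$ exists for every real $n$ with
$|n-a|<\lambda r$, and is analytic in $n$.

By Fubini's theorem the parameters excluded from $E$ form a null set. Discard
the union of these sets over the countably many choices of $(p,L,a,r)$. For a
remaining parameter and any $n_0\in I$, we can choose $(L,a,r)$ so that the
parameter belongs to $E$ and $|n_0-a|<\lambda r$. So $\partial_{t_p}u$ exists
and is analytic throughout $I$. Derivatives of convergent convex functions
converge wherever the limit is differentiable, and eq.~(\ref{eq:du}) gives
\[
(1-n)m_p\to1-2\partial_{t_p}u\qquad(n\in I).
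\]
If $1\in I$, the right side vanishes at $n=1$. Division by $1-n$ proves (i).

(ii) By lemma \ref{lem:rs} and Fatou's lemma, for almost every $t$ we have
$\liminf_NV_N(n,t)=0$ at every rational $n\in(1,2)$. The analytic function
$\lim_NV_N$ on $I$ therefore vanishes identically.

(iii) The functions $u_0=u(0,\cdot)$ and $u_+=\lim_{n\downarrow0}u(n,\cdot)$
are convex in $s$, and $u_+\ge u_0$. Discard the null set on which either is
not differentiable. Suppose that $\phi(\cdot,t)$ is differentiable at $0$ and
analytic at every point of $(0,1]$.

The first assumption and the monotonicity of $u$ in $n$ give $u_+(t)=u_0(t)$.
Thus $t$ minimizes $u_+-u_0$, and the two gradients agree at $t$. By the second
assumption, (ii) applies to an interval containing $(0,1]$. Eq.~(\ref{eq:HJ})
then gives $\cW(n;\partial_{t_1}u,\partial_{t_2}u)=0$ for $0<n<1$. As
$n\downarrow0$, these derivatives converge to those of $u_+$, by convexity.
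Hence $\cW(0;\partial_{t_1}u_0,\partial_{t_2}u_0)=0$ at $t$. The derivatives of
$u_N(0,\cdot)$ converge at $t$ to those of $u_0$, so eq.~(\ref{eq:HJ}) shows
that $V_N(0,t)\to0$.
\end{proof}

In the usual models the singularity in (iii) must lie in $(0,1]$. Indeed,
suppose that the Hamiltonian is Gaussian with variance $O(N)$, or depends on
$O(N)$ independent variables each of which changes it by a bounded amount. The
standard concentration inequalities then give
$0\le\phi_N(n,t)-nu_N(0,t)\le Cn^2$, so $\phi$ is differentiable at $0$.

Part (i) also detects changes in the number of steps of RSB. For $2k\le P$, the
determinant of $(m_{i+j})_{0\le i,j\le k}$ tends to zero exactly when every
limit law of $R_{12}$ is carried by at most $k$ points. On an interval of
analyticity of $\phi$, the limit of this determinant vanishes either
identically or only at isolated points. So for almost every $t$, a point of
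$(0,2)$ is singular if the overlap takes at most $k$ values on an interval on
one side of it and more than $k$ on an interval on the other.

\subsection{Mixed $p$-spin models without perturbation}

Let $\xi(x)=\sum_p\beta_p^2x^p$ be a non-zero finite sum over even $p\ge2$. Let
$H$ be the centered Gaussian field on $\{-1,1\}^N$ with covariance $N\xi(R)$,
where $R$ is the site overlap. From now on
\[
Z=\sum_\sigma\exp\Big(H(\sigma)+h\sum_i\sigma_i\Big),\qquad h\in\mR,
\]
with no perturbation. The SK model is $\xi(x)=\beta^2x^2/2$. The limit $u(n)$
exists for every real $n$ by the interpolation of \cite{GT}, and it is a convex
function of $n$ \cite[theorem 1 and remark 4]{Chen}.

Put $\theta(q)=q\xi'(q)-\xi(q)$ and $Y=h+z\sqrt{\xi'(q)}$, where $z$ is a
standard Gaussian variable with expectation $\mathsf E$. The RS functional is
\begin{equation}
\Phi(n,q)=\frac1n\log\mathsf E(2\cosh Y)^n
+\frac12\big(\xi(1)-\xi'(q)+(1-n)\theta(q)\big),\qquad 0\le q\le1,
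\end{equation}
extended to $n=0$ by continuity. It is known \cite{Tal} that
\begin{equation}
u(n)\le\min_q\Phi(n,q)\quad(0\le n<1),\qquad
u(n)=\max_q\Phi(n,q)\quad(n>1).
\label{eq:RS}
\end{equation}
A proof from lemma \ref{lem:rs} is given in the appendix.

\begin{theorem}\label{th:pspin}
Let $\xi$ be as above and $h\in\mR$. Suppose that the RS formula for the free
energy fails, that is, $u(0)<\min_q\Phi(0,q)$. Put
\[
n_c=\sup\{n\in[0,1):\ u(n)<\min_q\Phi(n,q)\}.
\]
Then $0<n_c\le1$, the function $\phi$ is not analytic at $n_c$, and $n_c$ is a
pinch point.
\end{theorem}

\begin{proof}
Continuity gives $n_c>0$. Note that $\Phi(1,q)=\Phi(n,0)=u(1)$ for all $n$ and
$q$. Define
\[
\chi(n)=\frac{u(n)-u(1)}{n-1},\qquad \Psi(n,q)=\frac{\Phi(n,q)-u(1)}{n-1}.
\]
The function $\Psi$ extends across $n=1$. It is continuous for $q\ge0$ and
analytic for $q>0$, and $\Psi(n,0)=0$. The function $\chi$ is non-decreasing
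because $u$ is convex. For $n\ge0$ with $n\ne1$, eq.~(\ref{eq:RS}) says that
\begin{equation}
\chi(n)\ge\max_q\Psi(n,q)\ge0,
\label{eq:chi}
\end{equation}
and the first inequality is an equality for $n>n_c$. Integration by parts gives
\[
\partial_q\Psi=\tfrac12\xi''(q)\big(T(n,q)-q\big),\qquad
T(n,q)=\frac{\mathsf E\,(\tanh^2Y\cosh^nY)}{\mathsf E\cosh^nY}<1 .
\]
For $q>0$, the derivative $\partial_nT$ is a covariance of two strictly
increasing functions of $|Y|$. Hence $\partial_q\partial_n\Psi>0$.

Suppose that $\phi$, and therefore $\chi$, is analytic at $n_c$. Choose
$n_j\downarrow n_c$ with $n_j\ne1$, and maximizers $q_j$ of $\Psi(n_j,\cdot)$
converging to some $q_*$. Then $q_*$ maximizes $\Psi(n_c,\cdot)$, and
$\chi(n_c)=\Psi(n_c,q_*)$. We have $q_*<1$ because $T<1$. If $q_*=0$, then
$\chi(n_c)=0$, so $\chi(0)=0$ by monotonicity and eq.~(\ref{eq:chi}). This
would mean $u(0)=\Phi(0,0)$, contrary to the hypothesis. Thus $0<q_*<1$.

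The non-negative function $\chi-\Psi(\cdot,q_j)$ vanishes at $n_j$. For large
$j$ it follows that $(n_j,q_j)$ solves
\[
\partial_n\Psi(n,q)=\chi'(n),
\]
and so does the limit $(n_c,q_*)$. By the implicit function theorem, the
solutions near $(n_c,q_*)$ form the graph of an analytic function $q(n)$ with
values in $(0,1)$. The analytic function $\chi(n)-\Psi(n,q(n))$ vanishes at
$n_j$ for all large $j$, so it vanishes near $n_c$. The first inequality in
eq.~(\ref{eq:chi}) is then an equality on a full neighborhood of $n_c$. This
contradicts the definition of $n_c$.
\end{proof}

For the SK model the hypothesis holds everywhere below the
de~Almeida--Thouless line \cite{Toninelli}, in particular for $h=0$ and
$\beta>1$. The RS expression found at the integers is correct for all real
$n>n_c$, and the point where it stops being correct is a singularity of $\phi$.
Thus the mechanism identified in \cite{OK1} also operates in the model for
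which van Hemmen and Palmer raised the question of uniqueness.

\subsection{Location and number of the zeros at zero field}

Let $h=0$. We use three known results. First, for $0\le n<1$,
\begin{equation}
u(n)=\min\{\mathcal P(\mu):\ \mu(\{0\})\ge n\},
\label{eq:parisi}
\end{equation}
where $\mu$ ranges over probability measures on $[0,1]$ and $\mathcal P$ is the
Parisi functional, including the constant $\log2$; see \cite{Tal} and
\cite[theorem 2.1]{CGKLM}. Second, $\mathcal P$ has a unique minimizer $\mu_*$,
the Parisi measure \cite{AC15a}. Third, $u(n)=u(0)$ for all $n<0$. This was
predicted in \cite{DFM} and proved in \cite{Tal,Jag}; see also
\cite[theorem 4 and remark 4]{Chen}.

Define
\[
n_*=\max\{n:\ u(n)=u(0)\},\qquad \psi(x)=\phi(n_*+x)-(n_*+x)u(0).
\]
The number $n_*$ is finite, because $u(n)\ge n\xi(1)/2$ for $n>0$. The function
$\psi$ is non-decreasing, zero for $x\le0$ and positive for $x>0$. The first
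two results give at once
\begin{equation}
n_*=\mu_*(\{0\})<1\ \text{ if }\mu_*\ne\delta_0,\qquad
n_*\ge1\ \text{ if }\mu_*=\delta_0 .
\label{eq:nstar}
\end{equation}
The role of this atom in the large deviations of $\log Z$ is discussed in
\cite{Pei}. At zero field $0$ lies in the support of $\mu_*$ \cite{AC15b}, so
$\mu_*\ne\delta_0$ describes exactly the broken phase.

\begin{theorem}\label{th:zero}
Let $\xi$ be as in section 4.2 and $h=0$. Every compact subset of the
half-plane $\re n<n_*$ contains $o(N)$ zeros of $\av{Z^n}$. For every $r>0$,
the number $\nu_N(r)$ of zeros in $B(n_*,r)$ satisfies
\begin{equation}
c\,\frac{\psi(\lambda r/2)^{10/9}}{\psi(r)^{1/9}}
\le\liminf_{N\to\infty}\frac{\nu_N(r)}N
\le\limsup_{N\to\infty}\frac{\nu_N(r)}N\le\frac{\psi(2r)}{\log2},
\label{eq:count}
\end{equation}
where $c>0$ is absolute. Hence $n_*$ is the smallest pinch point, and
$\mu_*\ne\delta_0$ if and only if $[0,1)$ contains a pinch point.
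\end{theorem}

\begin{proof}
Put $M(\zeta)=\av{Z^{n_*+\zeta}}e^{-N(n_*+\zeta)u(0)}$. Convex functions that
converge pointwise converge locally uniformly, so
\[
|M(\zeta)|\le M(\re\zeta)=e^{N\psi(\re\zeta)+o(N)}
\]
uniformly on compact sets. Let $a\le0$ and $0<r<r'$. Since $\psi(a)=0$,
Jensen's formula bounds the number of zeros of $M$ in $B(a,r)$ by
\[
\frac{N\psi(a+r')+o(N)}{\log(r'/r)} .
\]
For $r'=-a$ this is $o(N)$. The discs $B(a,-a)$ increase to the left half-plane
as $a\to-\infty$, which proves the first assertion. The choice $a=0$, $r'=2r$
gives the upper bound in eq.~(\ref{eq:count}).

Let $\epsilon=\liminf_N\nu_N(r)/N$. Along a subsequence that attains this
value, apply lemma \ref{lem:zeros} on $B(0,r)$ with $L=\psi(r)+o(1)$. Montel's
theorem gives a holomorphic function $A$ on $B(0,r/2)$ with
\[
|A|\le C\psi(r),\qquad A\ge\psi\ \text{ on }(-r/2,r/2),\qquad
\int_{-r/2}^0|A|\,dx\le4r\epsilon .
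\]
The last bound uses $\psi=0$ on the negative axis. Lemma \ref{lem:ext}(ii) and
continuity now give
\[
\psi(\lambda r/2)\le A(\lambda r/2)\le C\epsilon^{9/10}\psi(r)^{1/10},
\]
which is the lower bound. The final assertion follows from
eq.~(\ref{eq:nstar}).
\end{proof}

For a pure $p$-spin model with even $p\ge4$, the Parisi measure has an atom at
zero \cite{AC15b}. Its smallest pinch point in the broken phase therefore lies
strictly between $0$ and $1$, as in the random energy model.

The SK model with $\beta>1$ has full RSB \cite{Lopatto} and behaves
differently. The preprint \cite[theorem 1(a)]{Pei} proves that
$u(n)-u(0)=c_\beta n^5(1+o(1))$ as $n\downarrow0$, with $c_\beta>0$. This
confirms the prediction of \cite{Kondor,PR} and sharpens bounds of the same
order due to Aronow and Lopatto. With this input, $n_*=0$ and
$\psi(r)\sim c_\beta r^6$, so eq.~(\ref{eq:count}) becomes
\begin{equation}
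c\,r^6\le\liminf_{N\to\infty}\frac{\nu_N(r)}N
\le\limsup_{N\to\infty}\frac{\nu_N(r)}N\le C\,r^6
\end{equation}
for small $r$, with constants depending on $\beta$. Together with theorem
\ref{th:pspin}, this gives the zero-field SK model at least two pinch points,
$0$ and $n_c$, at every $\beta>1$.

\section{Summary}

We have bounded the variance of the overlap in terms of the density of zeros of
$\av{Z^n}$ near $[0,1]$. The bound holds at every size for any system that
satisfies eq.~(\ref{eq:A}), after averaging over a Gaussian perturbation that
may be arbitrarily weak. For almost every strength of the perturbation, RSB
also forces a singularity of the limit $\phi$. The link between RSB and the
breaking of analyticity found in \cite{OK1,OK2} therefore does not depend on
independent energies, on mean-field geometry or on the number of steps of RSB.

For even mixed $p$-spin models the singularity is present without any
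perturbation. At zero field, a pinch point in $[0,1)$ is equivalent to a broken
phase, and the smallest one is the mass of the Parisi measure at the origin.
Our estimates count the zeros but do not determine the curves on which they
lie. In particular, the angle at which they meet the real axis in the SK model
remains open.

\appendix
\section{The replica symmetric formula for $n>1$}

We prove eq.~(\ref{eq:RS}), which is due to Talagrand \cite{Tal}. The argument
combines lemma \ref{lem:rs} with Guerra's interpolation \cite{Guerra} and its
adaptive form due to Barbier and Macris \cite{BM}.

Fix $n\ge0$. Let $f(s,y)$ be the function $u_N$ for the exponent
$\sqrt s\,H(\sigma)+\sum_i(h+\sqrt y\,z_i)\sigma_i$, where the $z_i$ are
independent standard Gaussian variables. Then $f(1,0)=u_N(n)$, and
\[
f(0,y)=\gamma(y):=\frac1n\log\mathsf E\big(2\cosh(h+z\sqrt y)\big)^n .
\]
As in eq.~(\ref{eq:du}), we have $2\partial_sf=\xi(1)+(n-1)\mE_n\xi(R_{12})$
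and $2\partial_yf=1+(n-1)m_1$. Along a path with $y'(s)=-\xi'(q(s))$ and
$q(s)\in[0,1]$, it follows that
\begin{equation}
f(1,y(1))=\gamma(y(0))+\frac12\int_0^1
\Big(\xi(1)-\xi'(q)+(1-n)\theta(q)+(n-1)\mE_n\Delta\Big)ds,
\label{eq:interp}
\end{equation}
where $\Delta=\xi(R_{12})-\xi(q)-\xi'(q)(R_{12}-q)$. Since $\xi$ is convex,
$0\le\Delta\le C(R_{12}-q)^2$.

Take $q$ constant and $y(1)=0$. Eq.~(\ref{eq:interp}) shows that
$u_N(n)\le\Phi(n,q)$ for $n<1$ and $u_N(n)\ge\Phi(n,q)$ for $n>1$.

It remains to prove the upper bound for $n>1$. Solve
$y'=-\xi'(m_1(s,y))$ backwards from $y(1)=\varepsilon\in(0,\delta]$, and put
$q(s)=m_1(s,y(s))$. Then $\mE_n\Delta\le CV_N$. By lemma \ref{lem:rs},
$\partial_ym_1\ge0$, so $\partial y(s)/\partial\varepsilon\ge1$ for every $s$.
A change of variables and the same lemma give
$\int_0^\delta V_N\,d\varepsilon\le C/N$ for every $s$.

Lemma \ref{lem:rs} with $N=1$ also shows that $\gamma$ is convex, and $\gamma$
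is Lipschitz. Since $y(0)=\varepsilon+\int_0^1\xi'(q(s))\,ds$, Jensen's
inequality gives
\[
\gamma(y(0))\le\int_0^1\gamma\big(\xi'(q(s))\big)\,ds+C\delta .
\]
Insert this into eq.~(\ref{eq:interp}), use $f(1,0)\le f(1,\varepsilon)$, and
average over $\varepsilon$. The result is
\[
u_N(n)\le\max_q\Phi(n,q)+C\delta+\frac C{N\delta}.
\]
The choice $\delta=N^{-1/2}$ completes the proof.

\end{document}
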